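\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\divg}{div}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{A Short Convergence Proof and a Second-Order Error Bound\\
for the Proximal Gradient Method in Dynamic Mean Field Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Lai, Li and Osher showed that every iterate of their staggered-grid FISTA scheme for mean field planning is within $O(h)$ of the corresponding continuous iterate, where $h$ is the mesh size. We give a short, self-contained proof of this theorem. Averaging over cell faces shows that the error is nearly divergence free. Averaging along the segments between cell centers shows that it is nearly a gradient. Orthogonality then forces it to be small. The argument needs neither a truncation estimate for the Poisson equation nor any spectral information about the discrete Laplacian. Under the original hypotheses it also improves the bound to $O(h^2)$.
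\end{abstract}

\section{Introduction}

In mean field planning (MFP), a population is steered at least cost from a prescribed density $\rho_0$ to a prescribed density $\rho_1$. In terms of the density $\rho$ and the flux $m$, the variational problem is
\begin{equation}\label{eq:mfp}
\min_{(\rho,m)\in\mathcal C(\rho_0,\rho_1)}\int_0^1\!\!\int_\Omega Y\big(\rho(t,x),m(t,x),x\big)\,dx\,dt,
\end{equation}
where $\mathcal C(\rho_0,\rho_1)$ consists of the solutions of $\partial_t\rho+\divg_x m=0$ that join $\rho_0$ to $\rho_1$ with no flux through $\partial\Omega$. The choice $Y=|m|^2/(2\rho)$ gives dynamic optimal transport \cite{BB}.

Yu, Lai, Li and Osher \cite{YLLO} apply the accelerated proximal gradient method FISTA \cite{BT} to \eqref{eq:mfp}, both in function space and on a staggered grid of the kind used in \cite{PPO}. Their main theorem says that, for each fixed $k$, the two $k$-th iterates differ by $O(h)$ in the discrete $L^2$ norm.\footnote{All comparisons with \cite{YLLO} refer to the version of February 2021.} Their proof has a separate lemma for each of the descent, projection and extrapolation steps. For the projection they estimate the truncation error of a Neumann Poisson problem and derive an error equation for its solution. They then diagonalize the discrete Laplacian in a cosine basis and build a second orthonormal family on the faces, in order to bound $\Grad\circ\Lap^{-1}$ and $\Grad\circ\Lap^{-1}\circ\Div$.

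Related numerical analysis falls into two groups. The first concerns solutions or optimal values of the discrete problems; see \cite{ACC} for planning and \cite{Lav,NT,IL} for optimal transport. The second concerns the iterates of an algorithm. It includes \cite{NS}, on a conditional gradient method for mean field games, and \cite{Jiang}, which gives conditional finite-iteration bounds for a finite element scheme on surfaces. These works treat other schemes or other quantities. We know of no proof of the theorem of \cite{YLLO} besides that of its authors.

Our proof does not examine how the projection is computed. It uses only that the projection adds a gradient and produces a field of constant divergence. Both properties pass \emph{exactly} from the continuum to the grid, the first through means over segments and the second through means over faces. The only approximation left is to replace the mean of a function over a small symmetric set by its value at the center.

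The tools are classical. Comparing these two kinds of means by discrete orthogonality is the covolume technique of Nicolaides \cite{Nic}, and is in the spirit of the hypercircle method \cite{PS}. Estimating fluxes instead of the truncation error of the Laplacian is standard for finite volumes \cite{EGH}, and is known to give second order on suitable staggered meshes \cite{Chen}. Our one lemma is a discrete form of the familiar solution of $\divg v=f$ on a cube, one variable at a time; see, for instance, \cite{BoBr}. What we add is the application of these tools to a whole FISTA step at once.

\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}
\item We prove the main theorem of \cite{YLLO} from the divergence theorem, the fundamental theorem of calculus and summation by parts. The proof covers every dimension and all ratios of the mesh sizes, and the constant is explicit.
\item The same argument gives second order under the same assumptions, and first order for iterates that are merely Lipschitz.
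\end{enumerate}

\noindent\textbf{Organization:} Section~\ref{sec:review} writes the problem in space-time notation, and Section~\ref{sec:alg} recalls the two algorithms. Section~\ref{sec:conv} states and proves the theorem. Section~\ref{sec:concl} concludes.

\section{Review}\label{sec:review}

As in \cite{YLLO}, let $\Omega=[0,1]^D$. Put $N=D+1$ and $K=[0,1]^N$. We write $z=(t,x)\in K$, number the axes $0,\dots,D$ starting with time, and combine the unknowns into one field $u=(u_0,\dots,u_D)=(\rho,m)$. The operators $\nabla$ and $\divg$ act in all $N$ variables. Then $u\in\mathcal C(\rho_0,\rho_1)$ means that $\divg u=0$ and
\begin{equation}\label{eq:bc}
u_0(0,\cdot)=\rho_0,\qquad u_0(1,\cdot)=\rho_1,\qquad
u_d=0\ \text{ where } x_d\in\{0,1\}\quad(1\le d\le D).
\end{equation}
We denote by $Y_d$ the partial derivative of $Y(u,x)$ with respect to $u_d$.

\section{Algorithm}\label{sec:alg}

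Both algorithms below are those of \cite{YLLO}. They share step sizes $\eta^{(k)}>0$ and extrapolation weights $\omega^{(k)}$. For FISTA, $\omega^{(k)}=(\tau^{(k)}-1)/\tau^{(k+1)}$, where $\tau$ starts at $1$ and $\tau^{(k+1)}=\frac12\big(1+\sqrt{1+4(\tau^{(k)})^2}\big)$. We use only that $0\le\omega^{(k)}\le1$.

\subsection{FISTA for MFP}

Start from a field $u^{(0)}=\hu^{(0)}$ satisfying \eqref{eq:bc}. Given $\hu^{(k)}$, define the field $g^{(k)}$ by
\[
g^{(k)}_d(z)=\eta^{(k)}\,Y_d\big(\hu^{(k)}(z),x\big),\qquad 0\le d\le D.
\]
In the interior of $K$, the descent step produces $u^{(k+1/2)}=\hu^{(k)}-g^{(k)}$. The projection onto $\mathcal C(\rho_0,\rho_1)$ then adds a gradient:
\begin{equation}\label{eq:cts}
u^{(k+1)}=\hu^{(k)}-g^{(k)}+\nabla\phi^{(k+1)}\ \text{ in the interior of }K,
\qquad u^{(k+1)}\in\mathcal C(\rho_0,\rho_1).
\end{equation}
The iteration ends with the extrapolation
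\begin{equation}\label{eq:extra}
\hu^{(k+1)}=(1+\omega^{(k)})\,u^{(k+1)}-\omega^{(k)}u^{(k)}.
\end{equation}
All $u^{(k)}$ and $\hu^{(k)}$ satisfy \eqref{eq:bc}.

\subsection{Discretization}

Divide $K$ into cells $c$ with side lengths $\Delta_d=1/n_d$ and centers $z_c=(t_c,x_c)$, and let $h=\max_d\Delta_d$. The upper and lower faces of $c$ normal to axis $d$ are $c_d^+$ and $c_d^-$. A face $f$ has center $z_f$. \emph{In any formula indexed by a face $f$, the letter $d$ denotes the axis normal to $f$.} An interior face separates an upper cell $f^+$ from a lower cell $f^-$.

A \emph{grid field} $U$ assigns a number $U_f$ to each face. A continuous field $u$ is sampled by $(Su)_f=u_d(z_f)$. For a grid field $U$ and a function $\Phi$ on the cells, set
\[
(\calA U)_c=\Big(\frac{U_{c_d^+}+U_{c_d^-}}2\Big)_{d=0}^D,\qquad
(\Div U)_c=\sum_{d=0}^D\frac{U_{c_d^+}-U_{c_d^-}}{\Delta_d},\qquad
(\Grad\Phi)_f=\frac{\Phi_{f^+}-\Phi_{f^-}}{\Delta_d},
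\]
with $\Grad\Phi=0$ on boundary faces.

The discrete algorithm starts from $U^{(0)}=\hU^{(0)}=Su^{(0)}$ and never changes the boundary entries. The interior entries are the unknowns $(P,M)$ of \cite{YLLO}, and the boundary entries account for the terms $\overline P_{\calA}$ and $\overline P_{\mathcal D}$ there. On interior faces,
\begin{equation}\label{eq:disc}
U^{(k+1)}_f=\hU^{(k)}_f-\frac{\eta^{(k)}}2\sum_{c\supset f}Y_d\big((\calA\hU^{(k)})_c,x_c\big)+(\Grad\Phi^{(k+1)})_f,
\end{equation}
where $\Phi^{(k+1)}$ is chosen so that
\begin{equation}\label{eq:const}
\Div U^{(k+1)}\ \text{ has the same value in every cell.}
\end{equation}
Then $\hU^{(k+1)}$ is formed as in \eqref{eq:extra}.

\begin{remark}
The discrete Poisson equation of \cite{YLLO} says exactly that $\Div U^{(k+1)}=0$. It is solvable only if the samples of $\rho_0$ and $\rho_1$ have equal sums. In general, the solver of \cite{YLLO} discards the constant mode of the right-hand side, which leaves a constant divergence. Condition \eqref{eq:const} covers both cases.
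\end{remark}

\section{Convergence}\label{sec:conv}

The errors are $E^{(k)}=U^{(k)}-Su^{(k)}$ and $\hE^{(k)}=\hU^{(k)}-S\hu^{(k)}$. They lie in the Euclidean space $\mathbb V$ of grid fields that vanish on all boundary faces, with the norm
\[
\|V\|_2=\Big(\Delta_0\cdots\Delta_D\sum_{f\text{ interior}}V_f^2\Big)^{1/2}\le\sqrt N\,\max_f|V_f|.
\]
Let $\mathbb W=\{W\in\mathbb V:\Div W=0\}$. For $W\in\mathbb V$, summation by parts gives
\begin{equation}\label{eq:sbp}
\sum_f W_f\,(\Grad\Phi)_f=-\sum_c\Phi_c\,(\Div W)_c .
\end{equation}
Hence every discrete gradient is orthogonal to $\mathbb W$.

We measure the regularity of a continuous field $w$ by the seminorm
\[
\mu(w)=\sup\Big\{\Big|\frac{w_d(z+y)+w_d(z-y)}2-w_d(z)\Big|\ :\ 0\le d\le D,\ z\pm y\in K,\ |y|_\infty\le\frac h2\Big\}.
\]
Pairing opposite points gives the only approximation property that we need.
\begin{itemize}
\item[(M)] Let a face, a segment or a pair of points in $K$ have center $z$ and $\ell^\infty$-diameter at most $h$. Then the mean of $w_d$ over it differs from $w_d(z)$ by at most $\mu(w)$.
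\end{itemize}

The hypotheses are those of \cite{YLLO}.

\begin{assumption}\label{as}
For every $k$:
\begin{enumerate}
\item $\rho_0,\rho_1$ are $C^2$ on $\Omega$, and $u^{(k)},u^{(k+1/2)},\hu^{(k)}$ are $C^2$ on $K$;
\item the vectors $\hu^{(k)}(z)$ and $(\calA\hU^{(k)})_c$ lie in a fixed set $B=[\underline\rho,\overline\rho]\times\Omega_m\subset\mathbb R\times\mathbb R^D$;
\item each $Y_d$ is $C_Y$-Lipschitz on $B\times\Omega$ for the $\ell^1$ norm.
\end{enumerate}
\end{assumption}

\begin{remark}
The components of the discrete flux live on different faces. The range condition of \cite{YLLO} is therefore stated here, as it is used there, for the cell vectors at which the algorithm evaluates $Y_d$.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and fix $k$. Let $\eps$ be the largest of the numbers $\mu(\hu^{(s)})$, $0\le s\le k$, and $\mu(g^{(s)})$, $0\le s<k$. Then
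\begin{equation}\label{eq:main}
\|E^{(k)}\|_2\le 5\sqrt N\,\eps\;3^k\prod_{s=0}^{k-1}\big(1+NC_Y\eta^{(s)}\big).
\end{equation}
In particular, the following bounds hold with constants independent of the mesh.
\begin{enumerate}
\item[(a)] $\|E^{(k)}\|_2\le C\sum_{d=0}^D\Delta_d$, where $C$ depends only on $D$, $C_Y$, and the step sizes $\eta^{(s)}$ and fields $\hu^{(s)}$ up to iteration $k$.
\item[(b)] $\|E^{(k)}\|_2\le C'\sum_{d=0}^D\Delta_d^2$, where $C'$ depends in addition on the $C^2$ norms of $u^{(s+1/2)}$, $s<k$.
\end{enumerate}
\end{theorem}

Part (a) is the main theorem of \cite{YLLO}. That paper goes on to the limits of the iterations by choosing one iteration count for all fine meshes. We record this consequence with the uniformity made explicit.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, and let $u^{(k)}\to u^*$ in $L^2(K)$ with $u^*$ continuous. Suppose that grid fields $U^*$, one for each mesh, satisfy $\lim_{k\to\infty}\limsup_{h\to0}\|U^{(k)}-U^*\|_2=0$. Then $\|U^*-Su^*\|_2\to0$ as $h\to0$.
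\end{corollary}

\begin{proof}
We have $\|U^*-Su^*\|_2\le\|U^*-U^{(k)}\|_2+\|E^{(k)}\|_2+\|S(u^{(k)}-u^*)\|_2$. As $h\to0$, the second term tends to $0$, and the third tends to $\|u^{(k)}-u^*\|_{L^2}$ by convergence of Riemann sums. Now let $k\to\infty$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses one lemma. It is needed only because the scheme takes point values of $\rho_0$ and $\rho_1$ rather than their means over faces.

\begin{lemma}\label{lem}
Let $V$ be a grid field with constant divergence. Suppose that $|V_f|\le\eps$ on the faces in $\{t=0\}\cup\{t=1\}$, and that $V_f=0$ on the other boundary faces. Then some $W\in\mathbb W$ satisfies $\max_f|V_f-W_f|\le4\eps$.
\end{lemma}

\begin{proof}
We construct a small grid field $Z$ with constant divergence and the same boundary entries as $V$. On the faces normal to the time axis, interpolate the boundary entries of $V$ linearly in $t$. On the other faces start with $Z=0$. Then $|Z|\le\eps$, $|\Div Z|\le2\eps$, and $\Div Z$ does not depend on $t$.

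For $d=1,\dots,D$ in turn, treat every row of cells parallel to axis $d$ as follows. Let $r_1,\dots,r_{n_d}$ be the current values of $\Div Z$ along the row, and let $\bar r$ be their mean. On the successive faces of the row normal to axis $d$, give $Z$ the values
\[
\Delta_d\sum_{i=1}^j(\bar r-r_i),\qquad j=0,\dots,n_d.
\]
These values vanish at both ends, are at most $4\eps$ in modulus, and change each $r_i$ into $\bar r$. Thus step $d$ averages $\Div Z$ over $x_d$. This preserves the bound $2\eps$ and the independence of the earlier variables, so after step $D$ the divergence is constant.

Now $W=V-Z$ lies in $\mathbb V$ and has constant divergence. The constant is zero, by \eqref{eq:sbp} with $\Phi\equiv1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:extra}, $u^{(s+1)}$ is a convex combination of $\hu^{(s+1)}$ and $u^{(s)}$. Hence $\mu(u^{(s)})\le\eps$ for all $s\le k$. Fix $s<k$. We drop the superscript $(s+1)$ from $u,U,E,\phi,\Phi$ and the superscript $(s)$ from $\hu,\hU,\hE,g,\eta$. Put $q=1+NC_Y\eta$.

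\medskip
\noindent\textbf{Means over faces.} Let $F_f$ be the mean of $u_d$ over $f$. The divergence theorem on each cell gives $\Div F=0$, and (M) gives $|F-Su|\le\eps$. On the boundary we have $U=Su$. So by \eqref{eq:bc} and \eqref{eq:const}, Lemma~\ref{lem} applies to $V=U-F$. Since $E=V+(F-Su)$, we obtain $W\in\mathbb W$ with
\begin{equation}\label{eq:near1}
\|E-W\|_2\le5\sqrt N\,\eps .
\end{equation}

\noindent\textbf{Means over segments.} For an interior face $f$, average component $d$ of \eqref{eq:cts} along the segment from $z_{f^-}$ to $z_{f^+}$, whose center is $z_f$. The mean of $\partial_d\phi$ is exactly $(\Grad\phi)_f$, where $\phi$ is sampled at the cell centers. By (M), the means of $u_d$ and $\hu_d$ are within $\eps$ of their values at $z_f$, and the mean of $g_d$ is within $2\eps$ of the mean of its two endpoint values. Therefore
\[
\Big|(Su)_f-(S\hu)_f+\frac\eta2\sum_{c\supset f}Y_d\big(\hu(z_c),x_c\big)-(\Grad\phi)_f\Big|\le4\eps .
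\]
Also by (M), applied to the centers of opposite faces of $c$,
\[
\big|(\calA\hU)_c-\hu(z_c)\big|_1\le\frac12\sum_{f'\subset c}|\hE_{f'}|+N\eps .
\]
Compare with \eqref{eq:disc} and use the Lipschitz bound on $Y_d$. The field $R=E-\Grad(\Phi-\phi)\in\mathbb V$ then satisfies
\[
|R_f|\le|\hE_f|+\frac{C_Y\eta}4\sum_{c\supset f}\sum_{f'\subset c}|\hE_{f'}|+(q+3)\,\eps .
\]
The double sum has $4N$ terms, and each $f'$ occurs at most $4N$ times as $f$ varies. By Cauchy--Schwarz its norm is at most $4N\|\hE\|_2$, so
\begin{equation}\label{eq:near2}
\|R\|_2\le q\,\|\hE\|_2+(q+3)\sqrt N\,\eps .
\end{equation}

\noindent\textbf{Orthogonality.} Let $\Pi$ be the orthogonal projection of $\mathbb V$ onto $\mathbb W$. It annihilates gradients, so $\Pi E=\Pi R$. By \eqref{eq:near1} and \eqref{eq:near2},
\begin{equation}\label{eq:step}
\|E\|_2\le\|\Pi E\|_2+\|E-\Pi E\|_2\le\|R\|_2+\|E-W\|_2\le q\,\|\hE\|_2+(q+8)\sqrt N\,\eps .
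\end{equation}

\noindent\textbf{Induction.} The errors obey the linear rule \eqref{eq:extra}, and $\hE^{(0)}=E^{(0)}=0$. Hence $\|\hE^{(s)}\|_2\le3\max_{r\le s}\|E^{(r)}\|_2$. Put $a_s=5\sqrt N\eps+\max_{r\le s}\|E^{(r)}\|_2$. Since $q+13\le15q$, \eqref{eq:step} gives $a_{s+1}\le3q\,a_s$. As $a_0=5\sqrt N\eps$, this proves \eqref{eq:main}.

For (a), let $\Lambda$ be a common $\ell^\infty$-Lipschitz constant of the components of $\hu^{(0)},\dots,\hu^{(k)}$. The components of $g^{(s)}$ then have Lipschitz constant $\eta^{(s)}C_Y(N\Lambda+D)$. A field $w$ with $L$-Lipschitz components has $\mu(w)\le Lh/2$. Thus $\eps=O(h)$, with the stated dependence.

For (b), both $\hu^{(s)}$ and $g^{(s)}=\hu^{(s)}-u^{(s+1/2)}$ are $C^2$ on $K$; the identity extends from the interior by continuity. A $C^2$ field has $\mu(w)\le\frac{h^2}8\max_d\sup_K\sum_{i,j}|\partial_i\partial_jw_d|$. Thus $\eps=O(h^2)$.
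\end{proof}

\begin{remark}
For \eqref{eq:main} and part (a), item 1 of Assumption~\ref{as} can be replaced by the condition that the $\hu^{(s)}$ are Lipschitz on $K$. Indeed, the $u^{(s)}$ are then Lipschitz, so the divergence theorem holds on each cell. Moreover, $\nabla\phi^{(s+1)}$ is continuous in the interior by \eqref{eq:cts}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The error estimate of Yu, Lai, Li and Osher follows from two exact averaging identities and one orthogonal projection. Every average involved is centrally symmetric, so the same proof gives second order under their assumptions. As in their theorem, the iteration count is fixed and the constant grows with it. The bound therefore gives neither a rate for the discrete minimizers nor the uniformity assumed in Corollary~\ref{cor}.

\end{document}
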